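# THE MAX-CUT RELAXATION, VECTOR COLORING AND MATRIX COMPLETION ARE COMPLETE FOR SEMIDEFINITE FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu's estimation problem fits a symmetric matrix whose entries are bounded and whose eigenvalues are at least a given positive number. We show that its feasible region is universal. Every nonempty compact spectrahedron with rational data is affinely isomorphic to a face of such a region, namely the optimal set of the max-cut relaxation of an unweighted graph. The construction is efficient. It shows that exact semidefinite feasibility is polynomially equivalent to each of the following: comparing the Lovász number or the vector chromatic number with any fixed rational number greater than 2; comparing the max-cut bound with a rational number; positive semidefinite, positive definite and Euclidean distance matrix completion; existence of the maximum likelihood estimate in a Gaussian graphical model; and universal rigidity on the line, with nonadjacent joints allowed to coincide. For the least square problem itself, the reduction is exact when responses may be missing and approximate when the data are complete.

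**Key Words.** Semidefinite feasibility, max-cut relaxation, Lovász number, matrix completion, least square estimation.

## 1. Introduction and Preliminaries

We study the following question. Hu [7] estimates a symmetric matrix $X$ from observations $(a^t,b^t)$ by minimizing $\sum_t\|Xa^t-b^t\|^2$ over

$$\mathcal H=\{X:\ X\succeq\varepsilon I,\ |x_{ij}|\le K\},\qquad 0<\varepsilon<K .$$

Her algorithm stops finitely at an approximate solution, or reaches an exact one in the limit. Few regions defined by a semidefinite constraint look simpler than $\mathcal H$. Is exact optimization over it any easier than general semidefinite programming?

The substitution $X=\varepsilon I+(K-\varepsilon)Z$ turns $\mathcal H$ into $\{Z\succeq0:\ z_{ii}\le1\}$, so the question also concerns the standard semidefinite programs on graphs. Let $G$ be a graph with edge set $E$ and Laplacian $\Lambda$. For the Gram matrix $Z$ of unit vectors $f_i$, one for each vertex, put

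$$\operatorname{cut}(Z)=\tfrac14\langle\Lambda,Z\rangle=\sum_{ij\in E}\frac{1-z_{ij}}2 .$$

The maximum, $\operatorname{sdp}(G)$, is the max-cut bound of Goemans and Williamson [6]. The vectors form a *vector $q$-coloring* if $z_{ij}\le-1/(q-1)$ on every edge. The least such $q$ is the vector chromatic number $\chi_v(G)$. Requiring equality on every edge gives instead the Lovász number $\vartheta(\overline G)$ [9]. We write $\mathcal C(G)$ for the set of Gram matrices of vector 3-colorings.

The general problem is

**(S):** find a block-diagonal matrix $Y\succeq0$ whose entries satisfy a given system of linear equations with integer coefficients.

Let SDF be the problem of deciding whether (S) has a real solution. We call a decision problem *complete* if it and SDF reduce to each other by polynomial-time many-one reductions in the bit model. We shall prove that deciding whether $\mathcal C(G)\ne\emptyset$ is complete, and deduce the same for the other problems in the abstract. We do not settle whether SDF belongs to P or to NP. The results show that the answer is the same for all of these problems.

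Laurent [10] noted that semidefinite and Euclidean distance matrix completion were not known to belong to NP, and found polynomial special cases. Hardness is known when a rank constraint is added, which makes the problem nonconvex [4]. Laurent and Poljak [11] studied the faces of the set of correlation matrices, and Tanigawa [16] showed that completion problems can have unbounded singularity degree. To our knowledge, none of the problems treated here had been shown to be complete. The closest precedents are in linear programming: De Loera and Onn [2] proved that three-way transportation polytopes are universal, and Průša and Werner [14] proved that several combinatorial relaxations are as hard as any linear program.

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $e_u$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. A *triangle system* is a graph without isolated vertices, together with a partition of its edges into triangles. We use three lemmas. The first is elementary and the other two are known.

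**Lemma 1.** For unit vectors $f_i$ on a triangle system, with Gram matrix $Z$,

$$\operatorname{cut}(Z)=\tfrac34|E|-\tfrac14\sum_{\text{triangles }ijk}\|f_i+f_j+f_k\|^2. \tag{1}$$

Moreover, the following are equivalent: $Z\in\mathcal C(G)$; the vectors of each triangle sum to zero; $z_{ij}=-1/2$ on every edge; $\operatorname{cut}(Z)=\frac34|E|$.

**Proof.** Expand $\|f_i+f_j+f_k\|^2=3+2(z_{ij}+z_{jk}+z_{ki})$, and note that three unit vectors with sum zero have pairwise inner products $-1/2$. □

**Lemma 2** (Porkolab and Khachiyan [13]). There is a polynomial $\phi$ such that every feasible system (S) of encoding length $b$ has a solution with $1+\operatorname{tr}Y\le 2^{2^{\phi(b)}}$. □

**Lemma 3** (Ramana [15]). From a system (S) one can construct, in polynomial time, another that is feasible exactly when the first is infeasible. □

Section 2 converts a bounded system (S) into a graph. Section 3 draws the consequences for complexity. Section 4 replaces the threshold 3 by any rational number greater than 2.

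## 2. A Construction and its Correctness

In this section we are given (S) and an integer $R\ge1$ such that every solution satisfies $\|Y\|\le R$. Let $\mathcal S$ be the solution set, which may be empty. We assume that each equation has a nonzero coefficient.

Let $s$ be the number of nonzero coefficients plus the sum of the squares of the block orders. Let $\ell=\lceil\log_2(2Rn_0W)\rceil$. Here $n_0$ is the largest block order, and $W\ge1$ bounds the sum of the absolute values of the coefficients and right side of any one equation.

The idea is to express $Y\succeq0$ through inner products between two orthonormal families. We then take as vertices the sums and differences of orthogonal vectors. Triangles among these vertices force the orthogonality, and one further triangle imposes a linear equation.

**Algorithm 1**

**Step 1 (change of variables).** Border each block of order less than 3 with zeros up to order 3, adding equations that fix the new entries. For each block, again written $Y$ and of order $n$, let

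$$Q=I-\tfrac2n\mathbf 1\mathbf 1^T,\qquad N=Q\Big(I-\frac{Y}{nR}\Big).$$

Take as variables $w_{ii}=N_{ii}$, $w_{ij}=-N_{ij}$ for $i\ne j$, and $c_j=\frac1n\sum_iw_{ij}$. Since $Q=Q^T=Q^{-1}$, we have $Y=nR(I-QN)$, that is,

$$y_{ij}=nR(I-N)_{ij}+4Rw_{jj}-2nRc_j. \tag{2}$$

Substitute (2) into the equations of (S) and into the equations $y_{ij}=y_{ji}$. Append the equations $nc_j=\sum_iw_{ij}$.

**Step 2 (elementary equations).** An equation is *elementary* if it has the form $x+y=1$ or $x+y+z=1$, with repeated variables allowed. An addition $x+y=z$ is expressed by $x+y+z'=1$ and $z+z'=1$, with $z'$ new. Starting from $h+h=1$, create variables with values $1/2$, $1$ and $0$.

Write each equation of Step 1 as an equality between two combinations of variables with nonnegative integer coefficients. Choose $d=O(\ell)$ so that the coefficients on each side sum to at most $2^d$. For each variable $x$, create $x/2,\dots,x/2^d$ by additions of the form $y+y=x$. Each side, divided by $2^d$, is then a sum of available variables, one for each binary digit 1 in its coefficients. Accumulate the two sums by additions, starting from 0, and equate the results by an addition $x+0=z$. Keep only the elementary equations.

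**Step 3 (cells and links).** Give each elementary equation a private copy $\tilde x$ of each occurrence of a variable $x$ in it. Tie the copy to $x$ by a new variable $\bar x$ and the equations

$$x+\bar x=1,\qquad \tilde x+\bar x=1. \tag{3}$$

Form a symmetric matrix $M$ whose diagonal blocks, called *cells*, have the form $\begin{pmatrix}I&N\\N^T&I\end{pmatrix}$. There are three kinds:

- for each block of $Y$, a cell with the matrix $N$ of Step 1;
- for each elementary equation, a cell with $N=\begin{pmatrix}\tilde x&\tilde y\\0&\tilde z\end{pmatrix}$, where $\tilde z$ is replaced by 0 if the equation has two terms;
- for each remaining variable $x$, a cell with $N=(x)$.

Let $V$ be the index set of $M$. Let $\Gamma$ be the graph on $V$ whose edges are the positions of the prescribed zeros inside the cells. We record each equation as a *link*, a pair $\{r,r'\}$ of vectors standing for the equation $r^TMr'=-1$.

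- For an equation cell in which $N$ has rows $u,v$ and columns $u',v'$, take the link $\{e_u+e_v,\ -e_{u'}-e_{v'}\}$.
- Each equation in (3) reads $\sigma M_{uu'}+M_{vv'}=1$, with $\sigma=\pm1$ and the two entries in different cells. Add $uv,uv',u'v,u'v'$ to $\Gamma$, and take the link $\{\sigma e_u+e_v,\ -e_{u'}-e_{v'}\}$.

This is the *sparse version*. In the *full version*, also add to $\Gamma$ every pair of indices from different cells. Call a symmetric matrix $M$ *admissible* if it has unit diagonal, vanishes on $\Gamma$, and satisfies all links.

**Step 4 (the graph).** Adjoin to $\Gamma$ a set $U$ of four new indices, adjacent to each other and to all of $V$. Call the result $\Gamma^+$. A *root* is a vector $\pm e_u\pm e_v$ with $uv\in\Gamma^+$.

The graph $G$ has one vertex for each root. For each link $\{r,r'\}$ it has one more vertex, labeled $-r-r'$. Its edges are those of the following triangles:

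(a) $\{a-b,\ b-c,\ c-a\}$, where $a,b,c$ are signed coordinate vectors whose indices form a triangle of $\Gamma^+$ meeting $U$;

(b) $\{r,\ r',\ -r-r'\}$ for each link.

**Comments.**

(1) Step 1 produces $O(s)$ nonzero coefficients, and the absolute values of those in any one equation sum to $2^{O(\ell)}$. Step 2 produces $O(s\ell)$ equations. Hence $G$ has $O(s\ell)$ edges in the sparse version and $O(s^2\ell^2)$ in the full version. Both are constructed in polynomial time. Step 2 is a standard device; compare [2, 14].

(2) $G$ is a triangle system. Two vertices of a triangle (a) determine the third, and their supports meet. The two roots of a link have disjoint supports, and its third vertex belongs to no other triangle.

(3) The real solutions of the elementary equations and (3) correspond, by a rational affine bijection, to the symmetric block-diagonal matrices $Y$ satisfying the equations of (S). Indeed, each new variable is a rational affine function of earlier ones.

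(4) If such a $Y$ has $\|Y\|\le R$, then all variables lie in $[0,1]$. Each entry of $N-Q$ has absolute value at most $1/n$, so $w_{ii}\in[1-3/n,\,1-1/n]$ and $w_{ij}\in[1/n,\,3/n]$. The choice of $d$ keeps the partial sums of Step 2 in $[0,1]$.

Let $T$ be the matrix whose rows are the labels of the vertices of $G$, and put

$$Z(M)=\tfrac12\,T(M\oplus I_4)T^T .$$

**Lemma 4.** If $M$ is admissible, then $Z(M)$ has unit diagonal and equals $-1/2$ on the edges of $G$. The map $M\mapsto Z(M)$ is a bijection from the admissible positive semidefinite matrices onto $\mathcal C(G)$.

**Proof.** Under the bilinear form $\frac12x^T(M\oplus I_4)y$, each root has square 1. The label $-r-r'$ has square $1+1-1=1$. The labels of each triangle sum to zero, so their pairwise products are $-1/2$. This proves the first assertion, and shows that $Z(M)\in\mathcal C(G)$ when $M\succeq0$.

Conversely, let $f$ be a vector 3-coloring of $G$. By Lemma 1, it sums to zero on every triangle (a) and (b). We show that $f$ is a linear function of the labels.

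First, $f(-r)=-f(r)$ for every root $r$. Write $r=a_1-a_2$ with signed coordinate vectors. Choose $a_3,a_4,a_5$ so that the five indices form a clique of $\Gamma^+$ with at most two members in $V$. Put

$$s_{ij}=f(a_i-a_j)+f(a_j-a_i).$$

Adding two opposite triangles (a) gives $s_{ij}+s_{jk}+s_{ki}=0$ for each of the ten triples. Summing over all triples gives $\sum_{i<j}s_{ij}=0$. Summing over the triples that avoid $i$ then gives $d_i:=\sum_{j\ne i}s_{ij}=0$. Summing over the three triples that contain $i$ and $j$ gives $s_{ij}+d_i+d_j=0$. Thus $s_{12}=0$, as claimed.

Next, for signed coordinate vectors $a,b$ with adjacent indices, put

$$p(a,b)=\tfrac12\big(f(a+b)+f(a-b)\big).$$

If $a,b,c$ are as in (a), the triangles for $(a,b,c)$ and $(a,-b,-c)$ give

$$f(a-b)-f(a-c)=-f(b-c),\qquad f(a+b)-f(a+c)=f(b-c).$$

Hence $p(a,b)=p(a,c)$. Any two neighbors $b,c$ of $a$ can be compared through a member of $U$ different from all three indices. So $p(a,b)=p(a)$ depends only on $a$. Since $f$ is odd,

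$$p(-a)=-p(a),\qquad f(a+b)=p(a)+p(b).$$

Thus $f$ agrees on the roots with the linear map $e_u\mapsto p_u:=p(e_u)$. By (b), it agrees on the other vertices too.

For $uv\in\Gamma^+$, the equations $\|p_u\pm p_v\|=1$ give $\langle p_u,p_v\rangle=0$ and $\|p_u\|^2+\|p_v\|^2=1$. Every index lies in a triangle of $\Gamma^+$, so $\|p_u\|^2=1/2$. Therefore $(2\langle p_u,p_v\rangle)=M\oplus I_4$, where $M\succeq0$ has unit diagonal and vanishes on $\Gamma$. Each link holds because $r^TMr'=2\langle f(r),f(r')\rangle=-1$. The Gram matrix of $f$ is $Z(M)$.

Finally, fix $o\in U$. For $u,v\in V$,

$$M_{uv}=\tfrac12\big\langle f(e_u+e_o)+f(e_u-e_o),\ f(e_v+e_o)+f(e_v-e_o)\big\rangle. \tag{4}$$

So $M$ is a linear function of $Z(M)$, and the map is injective. □

For a symmetric matrix $Z$ indexed by the vertices of $G$, define $\pi(Z)$ as follows. Compute $M$ by (4), with entries of $Z$ in place of inner products. Read the variables from the cells, compute $Y$ by (2), take its symmetric part, and delete the borders. This is a rational affine map.

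**Theorem 1** (universality). In both versions, $\pi(\mathcal C(G))=\mathcal S$. In the full version, $\pi$ is a bijection from $\mathcal C(G)$ onto $\mathcal S$, with a rational affine inverse.

**Proof.** Let $Y$ satisfy the equations of (S), with $\|Y\|\le R$. Fill the cells with the corresponding values and put zeros elsewhere. The resulting matrix $M(Y)$ is admissible.

The least eigenvalue of a cell is $1-\|N\|$. In a cell of the second or third kind, the entries of $N$ are nonnegative and sum to at most 1, by Comment (4). Such a cell is positive semidefinite. In a cell of the first kind, $\|N\|=\|I-Y/(nR)\|$. Consequently, for $\delta\ge0$,

$$Y\succeq-\delta I\quad\Longrightarrow\quad M(Y)\succeq-\delta I. \tag{5}$$

Taking $\delta=0$, each $Y\in\mathcal S$ is the image under $\pi$ of $Z(M(Y))\in\mathcal C(G)$.

Conversely, let $Z\in\mathcal C(G)$. By Lemma 4, $Z=Z(M)$ with $M$ admissible and positive semidefinite. The links give (3) and the elementary equations. By Comment (3), formula (2) defines a symmetric $Y$ satisfying the equations of (S). The cells of the first kind give $\|I-Y/(nR)\|\le1$ for each block, so $Y\succeq0$. Hence $\pi(Z)\in\mathcal S$.

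In the full version, $M$ vanishes outside the cells, so $M=M(Y)$. The inverse of $\pi$ is then $Y\mapsto Z(M(Y))$. □

**Remark 1.** Let $\{x:A_0+\sum x_iA_i\succeq0\}$ be nonempty and compact, with rational $A_i$. The map $x\mapsto A_0+\sum x_iA_i$ is injective, since the set contains no line, and it identifies the set with some $\mathcal S$. By Theorem 1 and Lemma 1, the set is affinely isomorphic to the optimal set of the max-cut relaxation of an unweighted graph. Since $\Lambda$ has positive diagonal, this optimal set corresponds to the face of $\mathcal H$ on which $\langle\Lambda,X\rangle$ is largest.

The construction also tolerates errors. Call $Y$ a *$\delta$-solution* of (S) if $Y\succeq-\delta I$ and each equation holds within $\delta$.

**Theorem 2** (stability). There is an absolute constant $c$ with the following property. If $Z\succeq0$ has unit diagonal and $\operatorname{cut}(Z)\ge\frac34|E|-\eta^2$, where $0\le\eta\le1$, then $\pi(Z)$ is a $2^{c\ell}\eta$-solution of (S).

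**Proof.** By (1), every triangle sum has norm at most $2\eta$. Each linear identity in the proof of Lemma 4 is a combination of a bounded number of triangle relations, with bounded coefficients. Each therefore holds within $O(\eta)$. It follows that the matrix $M\succeq0$ defined by (4) meets each condition of admissibility within $O(\eta)$. So each elementary equation holds within $O(\eta)$.

Along a chain of halvings the error stays $O(\eta)$. Each sum in Step 2 has $2^{O(\ell)}$ terms. Multiplying by $2^d$, we find that the equations of Step 1 hold within $2^{O(\ell)}\eta$. To this accuracy, the matrix (2) is symmetric, satisfies the equations of (S), and equals $nR(I-QN)$.

In a cell of the first kind, both diagonal blocks have norm at most $1+O(n\eta)$. Since the cell is positive semidefinite, $\|N\|\le1+O(n\eta)$. Hence the symmetric part of $nR(I-QN)$ has least eigenvalue at least $-O(n^2R\eta)$. □

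## 3. Complexity Results

A *framework on the line* is a graph with at least one edge whose vertices, or joints, have rational positions. Adjacent joints have different positions; other joints may coincide. The edges are called bars. The framework is *universally rigid* if every placement with the same bar lengths, in any dimension, has the same distances between all pairs of joints [1].

In a *Gaussian graphical model* with mean zero [3], we are given rational samples with second moment matrix $\Sigma$, and a set $F$ of off-diagonal positions. The maximum likelihood estimate maximizes $\log\det\Omega-\langle\Sigma,\Omega\rangle$ over the matrices $\Omega\succ0$ that vanish on $F$.

**Theorem 3** (completeness). Each of the following problems is complete.

1. Given a graph, decide whether $\chi_v(G)\le3$. The same holds for $\vartheta(\overline G)\le3$.
2. Given an unweighted graph, decide whether $\operatorname{sdp}(G)\ge\frac34|E|$.
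3. Decide whether a rational partial matrix has a positive semidefinite completion. One may require the diagonal entries to be 1 and all other specified entries to be $-1/2$.
4. Decide whether given rational squared distances between some pairs of points can be realized in a Euclidean space of unrestricted dimension. One may require them to be 1 or 3.
5. For fixed rational $0<\varepsilon<K$, decide whether Hu's problem has minimum zero when the sum of squares is restricted to a given set of components of the responses $b^t$.
6. Decide whether the maximum likelihood estimate of a Gaussian graphical model exists. The same holds for deciding whether a rational partial matrix with specified diagonal has a positive definite completion.
7. Decide whether a framework on the line is universally rigid. One may require all positions to lie in $\{0,1,\dots,6\}$.

**Proof.** *Problems 1–5.* Each is an instance of SDF. For the converse, take an arbitrary system (S). We first make it bounded, using the familiar device of repeated squaring (see [15]).

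Let $k=\phi(b)$ be as in Lemma 2. Introduce $y_0,\dots,y_k$, multiply the right side of every equation by $y_k$, and require

$$2y_0=1,\qquad \begin{pmatrix}1&y_{j-1}\\y_{j-1}&y_j\end{pmatrix}\succeq0\quad(1\le j\le k), \tag{6}$$

together with $\operatorname{tr}Y+y_k=1$. Conditions (6) allow exactly the values $y_k\ge2^{-2^k}$. A solution of the new system therefore gives the solution $Y/y_k$ of the old one. Conversely, the solution supplied by Lemma 2, divided by $1+\operatorname{tr}Y$, extends to a solution of the new system.

In the new system $y_k\le1$, so $|y_j|\le1$ for every $j$, and we may take $R=2$. Algorithm 1 now produces, in polynomial time, a triangle system $G$ with

$$\text{(S) is feasible}\iff\mathcal C(G)\ne\emptyset .$$

Lemma 1 settles problems 1–3. For problem 4, prescribe squared distance 3 on each edge, and squared distance 1 from each vertex to one additional point. For problem 5, take $a^t=e_t$, and observe only $b^t_t=K$ and $b^t_i=-(K-\varepsilon)/2$ for $it\in E$.

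*Problem 6.* Call $\Omega$ an *obstruction* if it is nonzero and positive semidefinite, vanishes on $F$, and satisfies $\langle\Sigma,\Omega\rangle=0$. If an obstruction exists, the likelihood is unbounded along $I+\lambda\Omega$. Otherwise compactness gives $\langle\Sigma,\Omega\rangle\ge\beta\operatorname{tr}\Omega$ on the feasible set for some $\beta>0$, and the maximum is attained.

By separation and $\Sigma\succeq0$, the absence of an obstruction is also equivalent to the existence of a positive definite matrix that agrees with $\Sigma$ outside $F$.

The existence of an obstruction, normalized to trace 1, is an instance of SDF. So is positive definite completion in general: ask for $X\succeq I$ whose specified entries are $\lambda\ge0$ times the given ones. By Lemma 3, it remains to construct a model that has an obstruction exactly when $\mathcal C(G)\neq\emptyset$.

We may assume that $G$ is connected. Indeed, we can identify one vertex from each component, since their colorings can be rotated independently. Orient the edges, and take one coordinate for each vertex and each edge. The samples are

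$$e_i+e_j+e_k\ \text{ for each triangle }ijk,\qquad e_{ij}-e_i+e_j\ \text{ for each edge }ij .$$

Let $F$ pair each edge $ij$ with the third vertex $k$ of its triangle.

An obstruction is then the Gram matrix of vectors $f_i,f_{ij}$, not all zero, such that

$$f_i+f_j+f_k=0,\qquad f_{ij}=f_i-f_j,\qquad\langle f_{ij},f_k\rangle=0 .$$

Given the first two relations, the third says that $\|f_i\|=\|f_j\|$. As $G$ is connected, the obstructions correspond exactly to the nonzero multiples of vector 3-colorings.

*Problem 7.* Let $p$ be the vector of positions. A placement with the same bar lengths is congruent to $p$ exactly when it is an affine image of $p$, because some bar has nonzero length. Let $\Pi$ be the orthogonal projector onto $\{\mathbf 1,p\}^\perp$. Universal rigidity thus fails exactly when there are $X\succeq0$ and $\lambda\ge1$ with

$$\langle\Pi,X\rangle\ge1,\qquad x_{ii}-2x_{ij}+x_{jj}=\lambda(p_i-p_j)^2\ \text{ on every bar}.$$

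This is an instance of SDF. By Lemma 3, it remains to construct a framework that fails to be universally rigid exactly when $\mathcal C(G)\neq\emptyset$.

We use the braced parallelogram of linkage theory [8]. Let joints $P,Q,Q',P'$ have positions $x,\ x+2,\ x+2,\ x+4$. The parallelogram $(P;Q,Q';P')$ has bars $PQ,PQ',QP',Q'P'$. It also has a joint at $x+1$ barred to $P$ and $Q$, a joint at $x+3$ barred to $Q'$ and $P'$, and a bar between these two joints.

In any placement the two extra joints are midpoints. Their difference has length 2 and is the average of $Q'-P$ and $P'-Q$, which also have length 2. Hence

$$P'=Q+Q'-P. \tag{7}$$

Conversely, any placement of $P,Q,Q'$ with $\|Q-P\|=\|Q'-P\|=2$ extends uniquely by (7).

Now take a joint $O$ at 0 and a joint $D$ at 6. For each vertex $i$ of $G$, take $A_i$ at 2 and $B_i$ at 3, with bars $OA_i$, $A_iB_i$, $OB_i$ and $B_iD$. For each triangle $ijk$, take new joints $C,C'$ at 4 and the parallelograms

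$$(O;A_i,A_j;C),\qquad(O;A_i,A_k;C'),\qquad(A_i;C,C';D).$$

Place $O$ at the origin. Then $A_i=2u_i$ and $B_i=3u_i$ for unit vectors $u_i$. The placements correspond exactly to the solutions of

$$D=2(u_i+u_j+u_k)\ \text{ for each triangle},\qquad\|D-3u_i\|=3\ \text{ for each vertex}.$$

A vector 3-coloring gives a solution with $D=0$, which is not congruent to the original placement.

Conversely, in any solution $\langle D,u_i\rangle=\|D\|^2/6$. The vectors $u_i-D/6$ therefore have the common squared norm $1-\|D\|^2/36$, and they sum to zero on each triangle. If $\mathcal C(G)=\emptyset$, this norm must be zero. All the $u_i$ are then equal, and the placement is congruent to the original. □

Numerical approximation to polynomially many digits does not suffice for problem 1.

**Theorem 4.** For every $k\ge1$ there is a graph with $\nu=O(k)$ vertices and $O(k)$ edges such that

$$3<\chi_v(G)\le\vartheta(\overline G)\le3+4\nu\,2^{-2^k}.$$

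**Proof.** Apply the sparse version, with $R=2$, to the system consisting of (6) and $y_k=0$. Here $s=O(k)$ and $\ell=O(1)$. The system is infeasible, so $\chi_v(G)>3$.

Let $\delta=2^{-2^k}$. The values $y_j=2^{-2^j}$ for $j<k$ and $y_k=0$ give a matrix $Y\succeq-\delta I$ that satisfies the equations and has $\|Y\|\le2$. Each row of $T$ has squared norm at most 4. By (5), the matrix $Z=Z(M(Y))$ therefore satisfies $Z\succeq-2\nu\delta I$.

By Lemma 4, $(Z+2\nu\delta I)/(1+2\nu\delta)$ is a Gram matrix of unit vectors whose edge entries all equal $-1/(2+4\nu\delta)$. Hence $\vartheta(\overline G)\le3+4\nu\delta$. □

We now return to Hu's problem with complete data.

**Theorem 5.** Let (S) be feasible, with bound $R$ as in Section 2. Let $G$ be its sparse graph, with $\nu=O(s\ell)$ vertices. Let $0<\delta\le1$ and $\tau\ge\nu^22^{2c\ell}/\delta^2$. Take $a^t=e_t$, and let $b^t$ be column $t$ of $\varepsilon I+(K-\varepsilon)\tau\Lambda$. If $X$ is the least square estimate and $Z$ is $(X-\varepsilon I)/(K-\varepsilon)$ with its diagonal reset to 1, then $\pi(Z)$ is a $\delta$-solution of (S).

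**Proof.** Before its diagonal is reset, $Z$ minimizes $\langle Z,Z\rangle-2\tau\langle\Lambda,Z\rangle$ subject to $Z\succeq0$ and $z_{ii}\le1$. Comparison with a member of $\mathcal C(G)$ gives

$$\langle\Lambda,Z\rangle\ge3|E|-\frac{\nu^2}{2\tau}.$$

Raising the diagonal preserves this inequality and positive semidefiniteness. Apply Theorem 2 with $\eta^2=\nu^2/(8\tau)$. □

**Remark 2.** Theorem 5 is an approximate reduction. We have not proved that the exact decision version of Hu's problem with complete data is complete.

## 4. A Generalization

A graph has a vector 2-coloring exactly when it is bipartite. For $1<q<2$, it has a vector $q$-coloring exactly when it has no edges. We show that every larger rational threshold behaves like 3.

Fix a rational $q>2$, and write $q=n/k$ with integers $n$ and $k\ge6$. The vertices of the Kneser graph are the $k$-subsets of $\{1,\dots,n\}$, and two are adjacent when they are disjoint. Let $g_A$ be the unit vector in the direction $\mathbf 1_A-\frac kn\mathbf 1$. Then $\langle g_A,g_B\rangle=-1/(q-1)$ on every edge.

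Godsil, Roberson, Rooney, Šámal and Varvitsiotis [5] proved that this vector coloring is unique. We need their result in an averaged form, so we include a proof.

**Lemma 5.** For unit vectors $f_A$ on the Kneser graph, the average of $\langle f_A,f_B\rangle$ over the edges is at least $-1/(q-1)$. Equality holds only if $f$ and $g$ have the same Gram matrix.

**Proof.** The adjacency eigenvalues are $(-1)^i\binom{n-k-i}{k-i}$ for $0\le i\le k$. The eigenspace for $i=1$ consists of the functions $A\mapsto\sum_{j\in A}x_j$ with $\sum_jx_j=0$ (see [12]). Since $n>2k$, this eigenvalue is strictly the least, and it equals $-1/(q-1)$ times the degree. This proves the inequality. In the case of equality, $f_A=\sum_{j\in A}p_j$ for some vectors $p_j$ with sum zero.

The vectors $g_A$ have the same form. Let $\Delta$ be the difference between the Gram matrices of the two families $(p_j)$. Then $\Delta\mathbf 1=0$, and $\mathbf 1_A^T\Delta\mathbf 1_A=0$ for every $k$-set $A$.

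Compare four sets formed from a common $(k-2)$-set by adding one of $i,j$ and one of $h,h'$. For distinct $i,j,h,h'$ this gives

$$\Delta_{ih}-\Delta_{jh}=\Delta_{ih'}-\Delta_{jh'}.$$

Hence $a_i=(\Delta_{ij}+\Delta_{ih}-\Delta_{jh})/2$ does not depend on $j,h$, and $\Delta_{ij}=a_i+a_j$ for $i\ne j$.

Now $\sum_{i\in A}\big(\Delta_{ii}+2(k-1)a_i\big)=0$ for every $k$-set $A$, so every summand is zero. The equation $\Delta\mathbf 1=0$ becomes $(n-2k)a_i+\sum_ja_j=0$. Summing over $i$ gives $\sum_ja_j=0$. Thus every $a_i$ is zero, and $\Delta=0$. □

**Theorem 6.** For every fixed rational $q>2$, deciding whether $\chi_v(G)\le q$ is complete, and so is deciding whether $\vartheta(\overline G)\le q$. For every fixed rational $\rho\in(1/2,1)$, deciding whether an unweighted graph has $\operatorname{sdp}(G)\ge\rho|E|$ is complete.

**Proof.** All three problems are instances of SDF. Put $\rho=q/(2q-2)$, which runs over all rationals in $(1/2,1)$.

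Choose a $(k-3)$-subset of $\{1,\dots,n\}$ and nine further elements, arranged in a $3\times3$ array. Adding a row of the array to the subset gives three *row vertices* of the Kneser graph. Adding a column gives three *column vertices*. These six vertices are pairwise nonadjacent.

Under $g$, the row vertices and the column vertices have the same mean $\mu$. For the row vertices $A$, the three vectors $g_A-\mu$ sum to zero and have a common norm $\gamma>0$. They are orthogonal to the vectors of the column vertices, because every row meets every column in one element. They are therefore orthogonal to $\mu$ as well.

Given a triangle system $G$, take one copy of the Kneser graph for each triangle. Identify its row vertices with the vertices of that triangle. Identify its column vertices with three vertices shared by all copies. Let $G_q$ be the union of the copies, without the edges of $G$. The copies partition its edge set $E_q$. By the definitions,

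$$\vartheta(\overline{G_q})\le q\ \Longrightarrow\ \chi_v(G_q)\le q\ \Longrightarrow\ \operatorname{sdp}(G_q)\ge\rho|E_q|.$$

Suppose that unit vectors $v$ attain the last inequality. By Lemma 5, they have the Gram matrix of $g$ on every copy. Let $\mu$ be the mean of the three shared vectors. Then the vectors $(v_i-\mu)/\gamma$, for the vertices $i$ of $G$, have unit length and sum to zero on each triangle. Hence $\mathcal C(G)\ne\emptyset$.

Conversely, let $f$ be a vector 3-coloring of $G$. Place the three shared vectors as in $g$, in a subspace orthogonal to all the $f_i$, and let $\mu$ be their mean. Put $v_i=\mu+\gamma f_i$. In each copy, the six assigned vectors have the same Gram matrix as under $g$. In a space of large enough dimension, they extend to an isometric image of $g$ on that copy. Every edge of $G_q$ then has inner product $-1/(q-1)$, so $\vartheta(\overline{G_q})\le q$.

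Each of the three conditions on $G_q$ is thus equivalent to $\mathcal C(G)\neq\emptyset$. The proof of Theorem 3 reduces SDF to this last condition for triangle systems. □

## References

[1] R. Connelly and S. J. Gortler, "Iterative universal rigidity," Discrete & Computational Geometry 53, 2015.

[2] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," SIAM Journal on Optimization 17, 2006.

[3] A. P. Dempster, "Covariance selection," Biometrics 28, 1972.

[4] M. Eisenberg-Nagy, M. Laurent and A. Varvitsiotis, "Complexity of the positive semidefinite matrix completion problem with a rank constraint," arXiv:1203.6602, 2012.

[5] C. Godsil, D. E. Roberson, B. Rooney, R. Šámal and A. Varvitsiotis, "Universal completability, least eigenvalue frameworks, and vector colorings," Discrete & Computational Geometry 58, 2017.

[6] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," Journal of the ACM 42, 1995.

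[7] H. Hu, "An algorithm for positive definite least square estimation of parameters," Technical report SOL 86-12, Department of Operations Research, Stanford University, 1986.

[8] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," Topology 41, 2002.

[9] D. Karger, R. Motwani and M. Sudan, "Approximate graph coloring by semidefinite programming," Journal of the ACM 45, 1998.

[10] M. Laurent, "Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems," SIAM Journal on Matrix Analysis and Applications 22, 2000.

[11] M. Laurent and S. Poljak, "On the facial structure of the set of correlation matrices," SIAM Journal on Matrix Analysis and Applications 17, 1996.

[12] L. Lovász, "On the Shannon capacity of a graph," IEEE Transactions on Information Theory 25, 1979.

[13] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," Journal of Global Optimization 10, 1997.

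[14] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," SIAM Journal on Optimization 29, 2019.

[15] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," Mathematical Programming 77, 1997.

[16] S. Tanigawa, "Singularity degree of the positive semidefinite matrix completion problem," SIAM Journal on Optimization 27, 2017.
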